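# Optimal Source Weights and Transfer Quantities for Arbitrary Sources: A Sharp Cubic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. recently determined the optimal source weights and transfer quantities for weighted maximum likelihood, and concluded that every source sample should be used. Their theorem needs each source parameter to lie within $O(N_0^{-1/2})$ of the target parameter, where $N_0$ is the target sample size, and all sample sizes to be comparable. We solve the problem for arbitrarily many sources at arbitrary distances, in smooth models that need not be convex. With $N$ samples in total, the optimal Kullback–Leibler risk equals an explicit population minimum up to a factor $1+O((N/N_0^3)^{1/10})$, and explicit weights on the full data attain this value. The condition $N=o(N_0^3)$ is sharp. Once $N$ is a large multiple of $N_0^3$, keeping a single sample from a source identical to the target can beat every source weighting of the full data by any prescribed factor. Under a curvature condition that covers exponential families, we remove the upper limit on $N$ and prove that using all samples is optimal up to a superpolynomially small error. Finally, we show that the original formula holds for distances $o(N^{-1/4})$ and can cause negative transfer at distances of order $N^{-1/4}$.

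## I. Introduction

A learner with few target samples and several source tasks has to decide how many samples to take from each source and how much weight to give them. Zhang et al. [1] treat the two decisions jointly in their UOWQ framework. They expand the Kullback–Leibler (K-L) risk of the weighted maximum likelihood estimator (MLE), obtain the weights from a quadratic program, and find that the leading term is minimized by transferring everything.

Their analysis covers sources so close to the target that the target sample cannot consistently tell them apart. Distant sources can also be valuable, because their biases may cancel in a mixture. Such a mixture need not be close to the target distribution. Its expected log-likelihood may have several global maximizers or a singular Hessian, and an optimization over all weights must account for these cases. Asymptotic normality at fixed weights therefore does not determine the optimal risk.

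This paper determines that risk and finds the exact range of sample sizes in which using all samples is first-order optimal for every regular model. Table I compares the results.

**Table I. Scope of the results.**

| | Sources | Sample sizes | Relative error in optimal risk | Use all samples? |
|---|---|---|---|---|
| [1, Thm. 5] | within $O(N_0^{-1/2})$ | $N_i\asymp N_0$ | $o(1)$ | yes, to first order |
| Theorem 2 | any number, any distance | $N=o(N_0^3)$ | $O((N/N_0^3)^{1/10})$ | yes, to first order |
| Theorem 3 | three, inside the model | $N\ge CN_0^3$ | — | no, by any given factor |
| Theorem 5, Corollary 6 | any number, curvature condition | $N_0\ge Cd$, any $N$ | $O(\sqrt{d/N_0})$ | yes, up to $Ce^{-c(N_0/d)^\kappa}$ |

The contributions are the following.

- **Global characterization.** We find the optimal risk and asymptotically optimal weights without assuming proximity, convexity, or a unique nondegenerate optimum for the mixtures. The lower bound covers all deterministic per-sample weightings.
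- **Sharp threshold.** We prove that $N=o(N_0^3)$ cannot be weakened to $N=O(N_0^3)$.
- **Finite-sample refinement.** Under a curvature condition, we approximate the risk of every weighting and the cost of discarding samples. This recovers the theorem of [1] and locates the distance at which its formula fails.

As in [1], the weights are oracle quantities that depend on the task distributions. Estimating them is not addressed here.

Section II discusses earlier work and Section III fixes the setting. Section IV states the results, and Section V explains how to compute the weights. Proofs are in the appendices.

## II. Related Work

### A. Source Weighting and Transfer Quantities

Ben-David et al. [2] bound the target error of weighted empirical risk minimization. Tong et al. [3] optimize weights under a $\chi^2$ criterion. Transfer quantities are optimized in [4], and [1], the closest work, optimizes both. Jain, Montanari and Sasoglu [5] allow one source at an arbitrary distance. Their low-dimensional expansion holds for source weights in an interval around zero, so cancellation between sources does not arise.

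Kolossov, Montanari and Tandon [6] show that selecting samples according to their features can improve on the full sample. Such selection changes the population objective. In Theorem 3, the retained sample is chosen without looking at the data.

### B. Weighted Likelihood Theory

Pseudo-true parameters and sandwich covariances go back to Huber [7] and White [8]. Shimodaira [9] uses the resulting bias-plus-trace expression to choose weights under covariate shift, and Wang, van Eeden and Zidek [10] develop asymptotics for likelihoods that pool related populations. The form of our criterion (3) is therefore classical. What is new is the proof that its minimum is the optimal risk despite ties and degeneracy, together with the threshold for this statement.

Two ingredients of the proofs are borrowed. One is the derivative bound for nonnegative smooth functions used by Fefferman and Phong [11]. The other is the use of exchangeability in the Marshall–Proschan inequality [12].

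### C. Adaptive Transfer

Data-driven combinations and the cost of adaptation are studied in [13]–[15], and reweighting for classification in [16]. These works address questions complementary to ours.

## III. Preliminaries

### A. K-L Risk and Problem Formulation

Let $\{P_\theta:\theta\in\Theta\}$ have positive densities $p_\theta$, where $\Theta\subset\mathbb R^d$ is compact. The target law is $P_0=P_{\theta_0}$, with $\theta_0$ interior to $\Theta$. The source laws $P_1,\dots,P_K$ need not belong to the model. We observe independent $X_{ij}\sim P_i$ for $0\le i\le K$ and $1\le j\le N_i$, and put $N=\sum_{i\ge0}N_i$. Define

$$\ell(x,\theta)=\log\frac{p_{\theta_0}(x)}{p_\theta(x)},\qquad L_i(\theta)=\mathbb E_{P_i}\ell(X,\theta),\qquad V_i=\operatorname{Cov}_{P_i}\nabla\ell(X,\theta_0).$$

In particular, $L_0(\theta)=D(P_{\theta_0}\|P_\theta)$.

A *weighting* is a deterministic array $a=(a_{ij})$ of nonnegative numbers with sum one. Its objective, estimator and risk are

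$$F_a=\sum_{i,j}a_{ij}\ell(X_{ij},\cdot),\qquad \hat\theta_a\in\arg\min_\Theta F_a,\qquad R(a)=\mathbb E\,D(P_{\theta_0}\|P_{\hat\theta_a}).\tag{1}$$

Ties may be broken by any measurable rule.

The *task totals* of $a$ are $\lambda_i=\sum_ja_{ij}$. Its *full-data version* is $\bar a_{ij}=\lambda_i/N_i$. We write

$$R^*=\inf_aR(a),\qquad R^*_{\rm all}=\inf_aR(\bar a).$$

A design $(w,n)$ of [1] gives weight $1$ to each target sample and weight $w_i$ to the first $n_i$ samples of source $i$. After normalization it is a weighting, so $R^*$ bounds the risk of every such design from below.

Let $|\cdot|$ denote the Euclidean or operator norm, and let $|u|_A^2=u^\top Au$. Put

$$L_\lambda=\sum_i\lambda_iL_i,\qquad \Sigma(a)=\sum_{i,j}a_{ij}^2V_i,\qquad \Sigma_\lambda=\sum_i\frac{\lambda_i^2}{N_i}V_i .$$

When $P_i=P_{\theta_i}$, the leading term in [1, Thm. 5] can be written as

$$q_{\rm loc}(a)=\frac12\Big|\sum_i\lambda_i(\theta_i-\theta_0)\Big|_J^2+\frac d2|a|^2,\tag{2}$$

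where $J$ is the Fisher information at $\theta_0$.

### B. Regularity Conditions

We assume the following, for constants $B_0\ge1$ and $\gamma\ge0$.

- **(A1)** Each $\ell(x,\cdot)$ extends to a $C^4$ function on a fixed open ball containing $\Theta$. Its derivatives of orders $0,\dots,4$ are bounded there by $\bar\ell(x)$, where $(\mathbb E_{P_i}\bar\ell^{\,p})^{1/p}\le B_0p^\gamma$ for all $i$ and all $p\ge2$.
- **(A2)** $P_\theta\ne P_0$ for $\theta\neq\theta_0$, and $\nabla^2L_0(\theta_0)=V_0=J\succ0$.
- **(A3)** $V_i\succeq J/B_0$ for all $i$.

These conditions do not require the sources to be near the target. For example, take an identifiable model on a finite alphabet whose probabilities are positive and $C^4$ near $\Theta$, with $J\succ0$. Then (A1)–(A3) hold with $\gamma=0$, uniformly over all sources in the model. A smooth cutoff gives the extension, and $p_\theta\ge c\,p_{\theta_0}$ gives (A3).

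Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the model, $\theta_0$, $B_0$ and $\gamma$. They do not depend on $K$, on the sources, or on the sample sizes.

## IV. Characterization of Optimal Weights and Quantities

### A. Arbitrary Sources

**Definition 1.** Let $\lambda$ be a probability vector on $\{0,\dots,K\}$. A pair $(\lambda,\vartheta)$ is *admissible* if $\vartheta$ is a global minimizer of $L_\lambda$ on $\Theta$, not necessarily unique, and $H=\nabla^2L_\lambda(\vartheta)\succ0$. Set

$$\rho(\lambda,\vartheta)=\underbrace{D(P_{\theta_0}\|P_\vartheta)}_{\text{bias}}+\underbrace{\tfrac12\operatorname{tr}\big(JH^{-1}\Sigma_\lambda H^{-1}\big)}_{\text{variance}},\qquad \rho^*=\min_{\text{admissible}}\rho(\lambda,\vartheta).\tag{3}$$

The target-only pair gives $\rho^*\le d/(2N_0)$. The minimum exists because the pairs with $\vartheta\in\arg\min L_\lambda$ form a compact set, and $\rho\to\infty$ as $H$ becomes singular.

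**Theorem 2** (proved in Appendix B). *Assume (A1)–(A3) and put $\eta=(N/N_0^3)^{1/10}$. If $\eta\le c$, then*

$$(1-C\eta)\rho^*\le R^*\le R^*_{\rm all}\le(1+C\eta)\rho^*.\tag{4}$$

*If $(\lambda,\vartheta)$ attains $\rho^*$, the upper bound is achieved by the **transfer quantities** $n_i=N_i$ and the **source weights***

$$w_i=\frac{N_0\lambda_i}{N_i(\lambda_0+\epsilon)},\qquad \epsilon=\eta\Big(N_0\sum_{k\ge0}\frac{\lambda_k^2}{N_k}\Big)^{1/2}.\tag{5}$$

The error in (4) is relative, so the result remains informative when transfer lowers the risk far below $1/N_0$. The extra target weight $\epsilon$ breaks ties in favor of the minimizer near $\theta_0$, at a negligible cost in variance. We do not claim that the exponent $1/10$ is optimal. The cubic condition, however, cannot be relaxed.

**Theorem 3** (proved in Appendix C). *For every $\Gamma>1$ there are a constant $C_\Gamma$ and an identifiable one-dimensional model, satisfying (A1)–(A3) uniformly over sources in the model, with the following property.*

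*Whenever $N_0\ge C_\Gamma$ and $M\ge C_\Gamma N_0^3$, there are three sources in the model with*

$$N_1=N_2=M,\qquad N_3=N_0,\qquad P_3=P_0,$$

*and a design with $(n_1,n_2,n_3)=(M,M,1)$ whose risk is at most $R^*_{\rm all}/\Gamma$.*

**Remark 4** (Interpretation). Informally, a mixture with curvature $h$ has variance at least of order $1/(Nh^2)$. It competes with the target alone only if $h\gtrsim\sqrt{N_0/N}$. Near a global minimum, the quadratic approximation is accurate at distances much smaller than $\sqrt h$. This covers the estimation scale $N_0^{-1/2}$ for every such $h$ precisely when $N\ll N_0^3$.

Beyond the threshold, the estimator can behave like the cube root of a biased score. The loss is then concave in the magnitude of the score, so skewed noise can reduce the risk. A single sample retains its skewness, which averaging would remove.

### B. Sources with Uniform Curvature

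Let $g_i=\nabla L_i(\theta_0)$. Consider the following condition, for some $\mu>0$:

$$L_i(\theta)\ge g_i^\top(\theta-\theta_0)+\mu|\theta-\theta_0|_J^2\qquad(\theta\in\Theta,\ 0\le i\le K).\tag{S}$$

It holds for all sources in a minimal exponential family, with $\Theta$ a compact subset of the interior of the natural parameter space. Constants in this subsection may also depend on $\mu$.

With $g=\sum_i\lambda_ig_i$ and $H=\nabla^2L_\lambda(\theta_0)$, define

$$q(a)=\tfrac12|H^{-1}g|_J^2+\tfrac12\operatorname{tr}\big(JH^{-1}\Sigma(a)H^{-1}\big).\tag{6}$$

The predicted gain from passing to the full data is

$$\delta(a)=q(a)-q(\bar a)=\tfrac12\sum_{i,j}(a_{ij}-\bar a_{ij})^2\operatorname{tr}\big(JH^{-1}V_iH^{-1}\big)\ge0 .$$

Put $\kappa=1/(1+2\gamma)$. Thus $\kappa=1$ on a finite alphabet.

**Theorem 5** (proved in Appendix D). *Assume (A1)–(A3) and (S). For all sample sizes and every weighting $a$,*

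$$|R(a)-q(a)|\le Cq(a)^{3/2}.\tag{7}$$

*If $q(a)\le1$, then also*

$$|R(a)-R(\bar a)-\delta(a)|\le C\sqrt{q(a)}\,\delta(a)+C\exp\big(-c\,q(a)^{-\kappa}\big).\tag{8}$$

When the sample sizes and task totals are comparable, discarding one sample changes the risk by order $N_0^{-2}$. The $o(1/N_0)$ remainder of [1] cannot detect this change, but (8) determines it to first order.

**Corollary 6** (proved in Appendix D). *In the setting of Theorem 5, let $N_0\ge Cd$ and $q^*=\min_aq(\bar a)$. Then*

$$|R^*/q^*-1|\le C\sqrt{q^*}\le C\sqrt{d/N_0},\qquad R^*_{\rm all}-R^*\le C\exp\big(-c(q^*)^{-\kappa}\big).$$

*Moreover, suppose a design $(w,n)$ has risk at most $R^*_{\rm all}$. Then, for each source, either $n_i=N_i$ exactly or $\lambda_i/N_i\le C\exp(-c(N_0/d)^\kappa)$.*

**Remark 7** (Growing dimension). The constants in Theorem 5 and Corollary 6 depend only on $\mu$, $\gamma$ and the constant $B$ of Lemma 9. Consider, for example, $d$ independent Poisson coordinates with log-means in the Euclidean unit ball, $\theta_0=0$, and sources in the model. Bound (10) holds uniformly in $d$. So does (11), by a coordinatewise moment bound, because the centered objective is linear in $\theta$. Both results then hold with absolute constants.

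### C. Range of Validity of the Local Formula

**Proposition 8** (proved in Appendix E). *Assume (A1)–(A3), with the moment bound in (A1) valid under every $P_\theta$. Let $P_i=P_{\theta_i}$ and $\Delta=\max_i|\theta_i-\theta_0|\le c$. Then (S) holds, and every weighting satisfies*

$$\big|\sqrt{R(a)}-\sqrt{q_{\rm loc}(a)}\big|\le C\big(\Delta^2+q_{\rm loc}(a)\big).\tag{9}$$

*Hence $R(a)/q_{\rm loc}(a)\to1$ whenever $q_{\rm loc}(a)\to0$ and $\Delta=o(N^{-1/4})$.*

*The exponent $1/4$ is sharp. Take the model $\mathrm{Poisson}(e^\theta)$ on $\Theta=[-1,1]$, with $\theta_0=0$, $\theta_{1,2}=\pm zn^{-1/4}$ and $N_0=N_1=N_2=n$. As $n\to\infty$, the weights of [1] have risk asymptotic to $(1+z^4/3)/(6n)$, while $R^*\sim1/(6n)$.*

Inequality (9) contains the expansion of [1] under our regularity conditions. In the Poisson example the target-only risk is asymptotic to $1/(2n)$, so the local weights cause negative transfer when $z^4>6$.

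## V. Computing the Weights

In general, (3) is a finite-dimensional problem that need not be convex. An exact solution is not required: Appendix B shows that applying (5) to any admissible pair with $\rho\le d/(2N_0)$ gives risk at most $(1+C\eta)\rho$.

For an exponential family with sufficient statistic $T$, we have $H=J$ and $g_i=\mathbb E_{P_0}T-\mathbb E_{P_i}T$. Minimizing (6) is then a convex quadratic program, solved by the two-step reduction of [1] with a different matrix.

1. Form $Q_{ik}=d^{-1}\big[g_i^\top J^{-1}g_k+\mathbf 1_{\{i=k\}}\operatorname{tr}(J^{-1}V_i)/N_i\big]$ for $1\le i,k\le K$.
2. Minimize $\alpha^\top Q\alpha$ over probability vectors. Call the minimizer $\alpha^*$ and the minimum $t^*$.
3. Use $n_i=N_i$ and $w_i=\alpha_i^*/(t^*N_i)$.

Indeed, if $w_iN_i=s\alpha_i$, then (6) equals $\frac d2(N_0+s^2\alpha^\top Q\alpha)/(N_0+s)^2$. Its minimum is $q^*=d/(2(N_0+1/t^*))$, attained at $\alpha=\alpha^*$ and $s=1/t^*$.

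## VI. Conclusion

The joint optimization of source weights and transfer quantities can be solved without assuming that the sources are near the target. When $N=o(N_0^3)$, the optimal K-L risk is $\rho^*$ to first order and the full data attain it. At the cubic scale this can fail, and discarding samples can help by any prescribed factor. Uniform curvature rules out this failure for all source sample sizes.

## Appendix A. Basic Estimates

The quantities $R$, $\rho$, $q$ and $q_{\rm loc}$ are invariant under affine changes of parameter. Throughout the appendices we therefore take $\theta_0=0$ and $J=I$.

Let $\|f\|=\max_{0\le k\le3}\sup_{\operatorname{conv}\Theta}|\nabla^kf|$, and let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. Put $\beta=\gamma+\frac12$. For a real array $b$, define

$$Z_b=\sum_{i,j}b_{ij}\big(\ell(X_{ij},\cdot)-L_i\big).$$

Then $F_a=L_\lambda+Z_a$ and $Z_a(0)=0$. The vector $\xi=\nabla Z_a(0)$ has mean zero and covariance $\Sigma(a)$.

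**Lemma 9.** *There is a constant $B\ge1$ such that*

$$\{|\theta|\le1/B\}\subset\Theta\subset\{|\theta|\le B\},\quad L_0\ge|\theta|^2/B\text{ on }\Theta,\quad\|L_i\|\le B,\quad I/B\preceq V_i\preceq BI,\tag{10}$$

*and, for every $b$ and every $p\ge2$,*

$$(\mathbb E\|Z_b\|^p)^{1/p}\le Bp^\beta\sqrt d\,|b|.\tag{11}$$

*Proof.* Statement (10) follows from (A1)–(A3) and compactness.

For independent centered real variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum_k b_kU_k\|_p\le C\sqrt p\,|b|\max_k\|U_k\|_p$. So at each point of the ball in (A1), each partial derivative of $Z_b$ of order at most four has $L^p$ norm at most $Cp^\beta|b|$.

Apply Morrey's inequality on this ball, $\sup|u|\le C\big(\int(|u|^{d+1}+|\nabla u|^{d+1})\big)^{1/(d+1)}$, to the derivatives of order at most three. Minkowski's integral inequality then gives (11) for $p\ge d+1$. Smaller $p$ follow by monotonicity of $L^p$ norms. ∎

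Taylor's theorem gives, on $\Theta$,

$$\big|2L_0(\theta)-|\theta|^2\big|\le B|\theta|^3,\qquad\big|\sqrt{2L_0(\theta)}-|\theta|\big|\le B|\theta|^2.\tag{12}$$

**Lemma 10.** *Let $m(a)=|\nabla L_\lambda(0)|^2+d|a|^2$. Then $R(a)\ge c\min\{1,m(a)\}$, where $c$ depends only on $B$ and $\beta$.*

*Proof.* Write $m=m(a)$ and $y=\nabla F_a(0)$. We have $\mathbb E|y|^2\ge m/B$ and $\mathbb E|y|^4\le Cm^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $|y|^2\ge m/(2B)$ and $\|Z_a\|\le C\sqrt m$.

On this event, either $|\hat\theta_a|\ge1/B$, or $\nabla F_a(\hat\theta_a)=0$ and hence $|y|\le(B+\|Z_a\|)|\hat\theta_a|$. In both cases $|\hat\theta_a|\ge c\min\{1,\sqrt m\}$. Now use (10). ∎

## Appendix B. Proof of Theorem 2

### Deterministic lemmas

In the next two lemmas, $f$ is a nonnegative combination of the $L_i$ whose coefficients sum to at most $2$. The point $\vartheta$ minimizes $f$ on $\Theta$ and satisfies $|\vartheta|\le1/(2B)$. We write $H=\nabla^2f(\vartheta)\succeq0$ and let $h$ be its least eigenvalue. By (A1), the derivatives of $f$ up to order four are bounded by $C$.

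**Lemma 11.** *For $\vartheta+u\in\Theta$ and every unit vector $e$,*

$$\big|e^\top(\nabla f(\vartheta+u)-Hu)\big|\le C\Big(|e|_H|u|^2+|u|\sqrt{f(\vartheta+u)-f(\vartheta)}+|u|^3\Big).$$

*Proof.* Let $T=\nabla^3f(\vartheta)$. For a unit vector $z$ and $0<t\le1/(2B)$, the two inequalities $f(\vartheta\pm tz)\ge f(\vartheta)$ give

$$|T[z,z,z]|\le3|z|_H^2/t+Ct.$$

Take $t=c|z|_H$, or let $t\downarrow0$ if $|z|_H=0$. By homogeneity,

$$|T[z,z,z]|\le C|z|_H|z|^2\qquad(z\in\mathbb R^d).\tag{13}$$

Put $y=|u|e$ and apply (13) to each term of the identity

$$6T[u,u,y]=T[(u+y)^{\otimes3}]-T[(u-y)^{\otimes3}]-2T[y^{\otimes3}].$$

This yields $|T[u,u,e]|\le C(|e|_H|u|^2+|u|_H|u|)$.

Taylor's theorem and (13) also give $f(\vartheta+u)-f(\vartheta)\ge\frac12|u|_H^2-C|u|_H|u|^2-C|u|^4$. Hence

$$|u|_H\le C\big(\sqrt{f(\vartheta+u)-f(\vartheta)}+|u|^2\big).$$

Insert these bounds into $\nabla f(\vartheta+u)-Hu=\frac12T[u,u,\cdot]+O(|u|^3)$. ∎

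Fix $\sigma\ge N^{-1/2}$, to be specified later, and set

$$r=\frac1{\eta\sqrt{N_0}},\qquad\epsilon=\frac\sigma r.$$

The definition of $\eta$ and the inequality $N\ge N_0$ imply

$$N_0^{-1/2}=\eta r,\qquad r\le\eta,\qquad r^3=\eta^2N^{-1/2}\le\eta^2\sigma.\tag{14}$$

**Lemma 12.** *Let $Z$ be a $C^3$ function, and let $\hat\theta$ minimize either $f+\epsilon L_0+Z$ or $f-\epsilon L_0+Z$ on $\Theta$. Suppose $W\ge1$ satisfies*

$$\|Z\|\le W\sigma,\qquad|\vartheta|\le Wr,\qquad|\hat\theta|\le Wr.$$

*Put $u=\hat\theta-\vartheta$, $\xi=\nabla Z(0)$ and $\mathcal E=|\hat\theta|/r+\eta W^3$. Then every unit eigenvector $e$ of $H$, with eigenvalue $h_e$, satisfies*

$$|e^\top(Hu+\xi)|\le C(\eta h_e|u|+\sigma\mathcal E).\tag{15}$$

*If also $h>0$ and $\eta\le c$, then $\theta^\circ=\vartheta-H^{-1}\xi$ satisfies*

$$|\hat\theta-\theta^\circ|\le C(\sigma/h)\,\mathcal E.\tag{16}$$

*Proof.* We have $|u|\le2Wr$, and $|\nabla L_0|\le BWr$ on the segment from $\vartheta$ to $\hat\theta$. Optimality of $\hat\theta$ gives

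$$f(\hat\theta)-f(\vartheta)\le(\epsilon BWr+W\sigma)|u|\le CW^2\sigma r.$$

Apply Lemma 11, the inequality $\sqrt{h_e}|u|^2\le\eta h_e|u|+|u|^3/\eta$, and (14). The result is

$$|e^\top(\nabla f(\hat\theta)-Hu)|\le C(\eta h_e|u|+\eta\sigma W^3).$$

To obtain (15), it remains to show that $|\nabla f(\hat\theta)+\xi|\le C\sigma\mathcal E$. If $|\hat\theta|<1/B$, stationarity gives

$$|\nabla f(\hat\theta)+\xi|\le(B\epsilon+\|Z\|)|\hat\theta|\le B\sigma|\hat\theta|/r+\sigma rW^2\le C\sigma\mathcal E.$$

Otherwise $BWr\ge1$, and

$$|\nabla f(\hat\theta)+\xi|\le2B+W\sigma\le2B(BWr)^3+BW^2r\sigma\le C\eta\sigma W^3.$$

For (16), divide (15) by $h_e$ and sum over an eigenbasis:

$$|u+H^{-1}\xi|\le C\eta|u|+C(\sigma/h)\mathcal E.$$

Now use $|u|\le|u+H^{-1}\xi|+W\sigma/h$ and absorb the first term into the left side. ∎

We need two further observations. First, suppose $\theta'$ minimizes $L_\lambda+\epsilon L_0+Z'$ and $\theta''$ minimizes $L_\lambda+Z''$. Adding the two optimality inequalities gives

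$$\epsilon L_0(\theta')\le\epsilon L_0(\theta'')+\|Z'-Z''\|\,|\theta'-\theta''|.$$

Since $L_0(\theta)\asymp|\theta|^2$ on $\Theta$, it follows that

$$|\theta'|\le C\big(|\theta''|+r\|Z'-Z''\|/\sigma\big).\tag{17}$$

Second, let $a$ have totals $\lambda$, take $\sigma=|a|$, and let $\lambda^+$ be $\lambda$ with $\lambda_0$ replaced by $\lambda_0+\epsilon$. We have $\lambda_i^2/N_i\le\sum_ja_{ij}^2$ and $\epsilon/\sqrt{N_0}=\eta\sigma$. Therefore

$$\Sigma_{\lambda^+}\preceq\Sigma(a)+3\eta\sigma^2I\preceq(1+3B\eta)\Sigma(a).\tag{18}$$

### Upper bound

Let $(\lambda,\vartheta)$ be admissible with $\rho=\rho(\lambda,\vartheta)\le d/(2N_0)$. Take $f=L_\lambda$ and $\sigma^2=\sum_i\lambda_i^2/N_i\ge1/N$. By (10) and (14),

$$|\vartheta|+\sigma/h\le C\sqrt\rho\le C\eta r.\tag{19}$$

Up to normalization, design (5) is the array $b_{ij}=\lambda_i^+/N_i$, which has $|b|\le2\sigma$. Its estimator $\hat\theta$ minimizes $f+\epsilon L_0+Z_b$.

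Let $W=C_1(1+\|Z_b\|/\sigma)$ for a large constant $C_1$. By (11), each fixed moment of $W$ is bounded by a constant. By (17) and (19), $|\hat\theta|\le Wr$. Thus Lemma 12 applies to every outcome, and (19) gives

$$|\hat\theta|\le|\theta^\circ|+C\eta|\hat\theta|+C\eta\sqrt\rho\,W^3.$$

Since $|\theta^\circ|\le C\sqrt\rho\,W$, absorbing the middle term yields

$$|\hat\theta|\le|\theta^\circ|+C\eta\sqrt\rho\,W^3\le C\sqrt\rho\,W^3.$$

In particular, $|\hat\theta|^2\le Wr|\hat\theta|\le C\eta\sqrt\rho\,W^4$. By (12),

$$\sqrt{2L_0(\hat\theta)}\le|\theta^\circ|+C\eta\sqrt\rho\,W^4.\tag{20}$$

By (12), and by (18) applied to $a_{ij}=\lambda_i/N_i$,

$$\mathbb E|\theta^\circ|^2=|\vartheta|^2+\operatorname{tr}(H^{-1}\Sigma_{\lambda^+}H^{-1})\le2(1+C\eta)\rho.$$

Taking $L^2$ norms in (20) shows that the risk is at most $(1+C\eta)\rho$.

### Lower bound

Let $a$ be any weighting. Since $\rho^*\le d/(2N_0)$, we may assume $R(a)\le d/N_0$. Take $\sigma=|a|\ge N^{-1/2}$ and $\hat\theta=\hat\theta_a$. A small $\eta$ forces $N_0$ to be large, so Lemma 10 and (10) give

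$$\sigma\le C\eta r,\qquad\mathbb E|\hat\theta|^2\le C\eta^2r^2.\tag{21}$$

In particular, $\epsilon\le1$.

Let $f=L_\lambda+\epsilon L_0$ and let $\vartheta$ be any minimizer of $f$. Then $\hat\theta$ minimizes $f-\epsilon L_0+Z_a$. Taking expectations in (17) gives $|\vartheta|\le Cr$.

Put $W=C_1(1+\|Z_a\|/\sigma)$ with $C_1$ large, and define $\mathcal E$ as in Lemma 12. By (11) and (21), $\|\mathcal E\|_2\le C\eta$.

*Step 1: small risk forces curvature.* Let $e$ be a unit eigenvector for $h$, and let $A=\{|\hat\theta|\le r\}$. By (21), $\mathbb P(A^c)\le C\eta^2$. On $A$ we have $|u|\le Cr$, so (15) gives $|e^\top\xi|\le Chr+C\sigma\mathcal E$. Hence

$$\frac\sigma{\sqrt B}\le\|e^\top\xi\|_2\le Chr+C\eta\sigma+\|e^\top\xi\|_4\,\mathbb P(A^c)^{1/4}\le Chr+C\sqrt\eta\,\sigma.$$

For small $\eta$, this shows that $h>0$ and $\sigma/h\le Cr$.

*Step 2: comparison with the linear statistic.* Put

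$$S^2=\mathbb E|\theta^\circ|^2=|\vartheta|^2+\operatorname{tr}(H^{-1}\Sigma(a)H^{-1}).$$

Then $S\asymp|\vartheta|+\sigma/h\le Cr$, and $|\theta^\circ|\le CS(1+\|Z_a\|/\sigma)$. We claim that every outcome satisfies

$$|\theta^\circ|\le\sqrt{2L_0(\hat\theta)}+CS\mathcal E.\tag{22}$$

This is immediate if $\sqrt{2L_0(\hat\theta)}\ge|\theta^\circ|$. Otherwise (10) gives $|\hat\theta|\le C|\theta^\circ|$. After enlarging the constant $C_1$, we have $|\hat\theta|\le W\min\{r,S\}$. Then (16) gives $|\theta^\circ|\le|\hat\theta|+CS\mathcal E$. Since $|\hat\theta|^2\le SrW^2\le S\mathcal E$, inequality (12) proves (22).

Taking $L^2$ norms in (22), we obtain $S\le\sqrt{2R(a)}+C\eta S$.

*Step 3: an admissible pair.* By Step 1, $(\lambda^+/(1+\epsilon),\vartheta)$ is admissible. The factor $1+\epsilon$ cancels in (3). By (12) and (18),

$$\rho^*\le L_0(\vartheta)+\tfrac12\operatorname{tr}(H^{-1}\Sigma_{\lambda^+}H^{-1})\le(1+C\eta)\frac{S^2}2\le(1+C\eta)R(a).$$

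This completes the proof of Theorem 2. ∎

## Appendix C. Proof of Theorem 3

**The model.** Choose $\nu\in(0,1)$ with $16\nu^{1/3}<1/\Gamma$, and put $y_0=\sqrt{\nu/(1-\nu)}$. Let $Y$ equal $-y_0$ with probability $1-\nu$, and $1/y_0$ with probability $\nu$. It has mean $0$ and variance $1$.

Let $A(s)=\log\mathbb Ee^{sY}$, and let $Q_s$ be the law of $Y$ tilted by $e^{sy-A(s)}$. Then $A(s)>0$ for $s\ne0$, and $A(s)=s^2/2+O(|s|^3)$.

Choose smooth functions $\phi$ and $\psi$ on $\mathbb R$ as follows.

- $\phi$ is odd, vanishes on $[0,1]$, has positive derivative on $(1,2)$, and equals $2$ on $[2,\infty)$.
- $\psi(\theta)=A(\sin\theta)$ for $|\theta|\le2$, and $\psi(\theta)=1$ for $|\theta|\ge3$.

On $\Theta=[-4,4]$, with $\theta_0=0$, define

$$P_\theta=Q_{\sin\theta}\otimes\mathcal N(\psi(\theta),1)\otimes\mathcal N(\phi(\theta),1).$$

For $x=(y,z_1,z_2)$,

$$\ell(x,\theta)=-y\sin\theta+A(\sin\theta)-z_1\psi(\theta)-z_2\phi(\theta)+\tfrac12\big(\psi(\theta)^2+\phi(\theta)^2\big).$$

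The map $\theta\mapsto(\sin\theta,\phi(\theta))$ is injective on $\Theta$, and $\partial_\theta\ell(x,0)=-y$. So the model is identifiable and $J=1$. Conditions (A1)–(A3) hold uniformly over the model, with $\gamma=1/2$.

**The sources.** Put $b=M^{-1/12}N_0^{-1/4}$ and define $s_b$ by $A'(s_b)=b^3/2$. Take

$$\theta_1=\pi-\arcsin s_b,\qquad\theta_2=-\pi-\arcsin s_b,\qquad\theta_3=0.$$

For small $b$, observations from the first two sources have means $(b^3/2,1,2)$ and $(b^3/2,1,-2)$.

It suffices to prove the conclusion eventually along every sequence with $N_0\to\infty$ and $M/N_0^3\to\infty$. Indeed, if no $C_\Gamma$ existed, some such sequence would violate the conclusion at every term. Along any such sequence,

$$b\sqrt{N_0}\to0,\qquad M^{-1/2}=o(b^3).\tag{23}$$

**Risk with one sample from source 3.** Before normalization, give total weight $b^4$ to the target and total weight $1/2$ to each of sources 1 and 2. Give weight $b^3/(2y_0)$ to the single observation $X_{31}$, and call its first coordinate $Y$. The objective is

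$$F(\theta)=\Phi(\theta)-\frac{b^3}2\sin\theta+\frac{b^3}{2y_0}\ell(X_{31},\theta)+E(\theta),$$

where

$$\Phi(\theta)=A(\sin\theta)-\psi(\theta)+\tfrac12\big(\psi(\theta)^2+\phi(\theta)^2\big).$$

The remainder $E$ consists of the target term and the centered noise of sources 1 and 2. It satisfies $E(0)=0$. By (11) and (23), $(\mathbb E\|E\|^2)^{1/2}=o(b^3)$.

For $|\theta|\le2$ we have $\Phi=\frac12(A(\sin\theta)^2+\phi^2)$, and for $|\theta|\ge2$ we have $\Phi\ge3/2$. Thus $\Phi\ge c\theta^4$ on $\Theta$, and $\Phi'(\theta)=\theta^3/2+O(\theta^4)$.

The inequality $F(\hat\theta)\le F(0)=0$ now gives

$$|\hat\theta/b|^3\le C\big(1+\bar\ell(X_{31})+\|E\|/b^3\big).$$

So $(\hat\theta/b)^2$ is uniformly integrable, and $\hat\theta$ is interior with probability tending to one. Stationarity gives

$$(\hat\theta/b)^3=1+Y/y_0+o_P(1).$$

The variable $1+Y/y_0$ equals $0$ with probability $1-\nu$, and $1/\nu$ with probability $\nu$. By (12), the risk of this design is

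$$(1+o(1))\,\tfrac12\nu^{1/3}b^2.\tag{24}$$

**Risk with all samples.** Take any sequence of full-data weightings, and put $t=\lambda_0+\lambda_3$. Let $\bar Y$ and $\bar Z$ be the weighted means of the first two coordinates. For $|\theta|\le1$ and $s=\sin\theta$,

$$F(\theta)=-\bar Ys+(1-\bar Z)A(s)+\tfrac12A(s)^2.$$

The variable $1-\bar Z$ has mean $t$ and standard deviation at most $tN_0^{-1/2}+M^{-1/2}$.

If $|\hat\theta|\le b/2$, stationarity gives $\bar Y=(1-\bar Z+A(s))A'(s)$ at $s=\sin\hat\theta$. Here $|A'(s)|\le(1+o(1))b/2$ and $A(s)\le(1+o(1))b^2/8$. So, outside an event of vanishing probability,

$$|\hat\theta|\le b/2\quad\Longrightarrow\quad\bar Y\le tb+b^3/8.\tag{25}$$

Let $\bar Y_0$ and $\bar Y_3$ be the sample means of the first coordinate in tasks 0 and 3. By (23),

$$\bar Y=\lambda_0\bar Y_0+\lambda_3\bar Y_3+(1-t)b^3/2+o_P(b^3).$$

By the central limit theorem and (23), the probability that both sample means exceed $2b$ tends to $1/4$. Hence, with probability at least $1/4-o(1)$,

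$$\bar Y\ge2tb+(1-t)b^3/2-b^3/4\ge tb+b^3/4.$$

Comparison with (25) shows that $\mathbb P(|\hat\theta|>b/2)\ge1/4-o(1)$. Since the sequence of weightings was arbitrary, (10) and (12) give

$$R^*_{\rm all}\ge(1-o(1))\,b^2/32.$$

The ratio of this bound to (24) tends to $1/(16\nu^{1/3})>\Gamma$. ∎

## Appendix D. Proofs of Theorem 5 and Corollary 6

Constants in this appendix depend only on $B$, $\beta$ and $\mu$. Condition (S) gives $2\mu I\preceq H\preceq BI$. Therefore

$$q(a)\asymp m(a)=|g|^2+d|a|^2,\qquad\delta(a)\asymp d|a-\bar a|^2.\tag{26}$$

Suppose $Z(0)=0$ and $\theta$ minimizes $L_\lambda+Z$. Then (S) gives $0\ge\mu|\theta|^2-(|g|+\|Z\|)|\theta|$, so

$$|\theta|\le(|g|+\|Z\|)/\mu.\tag{27}$$

**Proof of (7).** Put $\tau=|g|+\|Z_a\|$, so that $|\hat\theta_a|\le C\tau$. If $|\hat\theta_a|<1/B$, expanding $\nabla F_a(\hat\theta_a)=0$ around zero gives

$$|\hat\theta_a+H^{-1}(g+\xi)|\le C\tau^2.$$

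If $|\hat\theta_a|\ge1/B$, then $\tau\ge c$, and the same bound holds because its left side is at most $C\tau$. By (12),

$$\big|L_0(\hat\theta_a)-\tfrac12|H^{-1}(g+\xi)|^2\big|\le C\tau^3.$$

The subtracted term has expectation $q(a)$. By (11) and (26), $\mathbb E\tau^3\le Cq(a)^{3/2}$. ∎

**Proof of (8).** Put $b=a-\bar a$. Since $\sum_jb_{ij}=0$ for each $i$, we have $F_a=F_{\bar a}+Z_b$. Define

$$\tau=|g|+\|Z_{\bar a}\|+\|Z_b\|,\qquad v=H^{-1}\nabla Z_b(0).$$

Then $\frac12\mathbb E|v|^2=\delta(a)$. Since $|\bar a|,|b|\le|a|$, we also have $\|\tau\|_p\le Cp^\beta\sqrt{q(a)}$.

Consider the event $\{\tau\le c_0\}$, with $c_0$ small, and let $F_t=F_{\bar a}+tZ_b$ for $0\le t\le1$. By (27), all minimizers of $F_t$ lie in the ball $|\theta|\le\tau/\mu$, which is interior to $\Theta$. On that ball $|\nabla^2F_t-H|\le C\tau\le\mu$. So the minimizer $\theta(t)$ is unique, and it is $C^2$ in $t$ by the implicit function theorem.

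Differentiating the stationarity equation twice gives

$$\nabla^2F_t\,\dot\theta=-\nabla Z_b,\qquad\nabla^2F_t\,\ddot\theta=-2\nabla^2Z_b\,\dot\theta-\nabla^3F_t[\dot\theta,\dot\theta,\cdot],$$

with all derivatives evaluated at $\theta(t)$. Hence $|\dot\theta+v|\le C\tau\|Z_b\|$ and $|\ddot\theta|\le C\|Z_b\|^2$. At $\theta(t)$ we have $\nabla L_0=O(\tau)$ and $\nabla^2L_0=I+O(\tau)$, so

$$\frac{d^2}{dt^2}L_0(\theta(t))=|v|^2+O(\tau\|Z_b\|^2).\tag{28}$$

We next show that the first-order term has mean zero. On the larger event $G=\{|g|+\|Z_{\bar a}\|\le c_0\}$, the minimizer $\bar\theta$ of $F_{\bar a}$ is unique by the same argument. On $G$, define

$$\Lambda_{ij}=-\nabla L_0(\bar\theta)^\top\big(\nabla^2F_{\bar a}(\bar\theta)\big)^{-1}\nabla\ell(X_{ij},\bar\theta),$$

and set $\Lambda_{ij}=0$ off $G$. Let $\Lambda=\sum_{i,j}b_{ij}\Lambda_{ij}$. Then $|\Lambda|\le C\|Z_b\|$. On $\{\tau\le c_0\}$, $\Lambda$ is the derivative of $L_0(\theta(t))$ at $t=0$.

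Permuting samples within a task changes neither $G$ nor $F_{\bar a}$. So $\mathbb E\Lambda_{ij}$ does not depend on $j$, and $\mathbb E\Lambda=0$.

Use (28) on $\{\tau\le c_0\}$, and bound each term separately on the complement. This gives

$$\big|L_0(\hat\theta_a)-L_0(\hat\theta_{\bar a})-\Lambda-\tfrac12|v|^2\big|\le C\tau\|Z_b\|^2+C\tau^2\mathbf 1_{\{\tau>c_0\}}.$$

By Cauchy–Schwarz, (11) and (26), the first term on the right has expectation at most $C\sqrt{q(a)}\,\delta(a)$.

For every $p\ge2$, the second term has expectation at most $C(C_2p^\beta\sqrt{q(a)})^p$. Choose $p=(\mathrm e\,C_2\sqrt{q(a)})^{-1/\beta}$, which gives $C\exp(-c\,q(a)^{-\kappa})$. If this $p$ is below $2$, then $c\le q(a)\le1$, and the same bound follows from $\mathbb E\tau^2\le C$. ∎

**Proof of Corollary 6.** We have $q^*\le d/(2N_0)$, which is small, and $q(a)\ge q(\bar a)\ge q^*$ for all $a$. By (7),

$$R^*_{\rm all}\le(1+C\sqrt{q^*})\,q^*\le2q^*.$$

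It therefore suffices to consider weightings with $R(a)\le3q^*$. For these, Lemma 10 and (26) give $q(a)\le Cq^*$. Then (7) gives $R(a)\ge(1-C\sqrt{q^*})q^*$, and (8) gives

$$R(a)\ge R^*_{\rm all}+\tfrac12\delta(a)-C\exp\big(-c(q^*)^{-\kappa}\big).\tag{29}$$

This proves the two displayed claims.

Finally, if a design has $1\le n_i<N_i$, then

$$\delta(a)\ge c\lambda_i^2\Big(\frac1{n_i}-\frac1{N_i}\Big)\ge c\,\frac{\lambda_i^2}{N_i^2}.$$

When $R(a)\le R^*_{\rm all}$, inequality (29) yields the stated bound on $\lambda_i/N_i$. If $n_i=0$, then $\lambda_i=0$. ∎

## Appendix E. Proof of Proposition 8

For $k=1,2$ we have $|\nabla^kp_\theta|\le C(1+\bar\ell)^kp_\theta$. Expand $p_{\theta_i}$ around $p_{\theta_0}$ with an integral remainder. By Fubini's theorem and the moment bounds, this expansion may be integrated against derivatives of $\ell$ and their products. We obtain

$$g_i=-\theta_i+O(\Delta^2),\qquad V_i=I+O(\Delta),\qquad\|L_i-L_0\|\le C\Delta.$$

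The last bound gives $L_i(\theta)-g_i^\top\theta\ge L_0(\theta)-C\Delta|\theta|^2$, so (S) holds for small $\Delta$. It also gives $H=I+O(\Delta)$.

Comparing the bias and variance terms of (2) and (6) separately, we find

$$|\sqrt q-\sqrt{q_{\rm loc}}|\le C\big(\Delta^2+\Delta\sqrt{q_{\rm loc}}\big).$$

By (7), $|\sqrt R-\sqrt q|\le Cq\le C(q_{\rm loc}+\Delta^4)$. Adding the two bounds proves (9). The statement about the ratio follows because $q_{\rm loc}\ge d/(2N)$.

In the Poisson example, $H=1$, $g_i=1-e^{\theta_i}$ and $V_i=e^{\theta_i}$. Expression (2) is minimized by the full data with $\lambda=(\frac13,\frac13,\frac13)$. For these weights and $\Delta=zn^{-1/4}$,

$$q=\frac29(\cosh\Delta-1)^2+\frac{1+2\cosh\Delta}{18n}\sim\frac{1+z^4/3}{6n}.$$

The choice $\lambda_0=\frac13$ and $\lambda_2/\lambda_1=e^\Delta$ makes $g=0$, and gives $q\sim1/(6n)$. Every weighting has $q\ge e^{-\Delta}/(6n)$, so $q^*\sim1/(6n)$. Theorem 5 and Corollary 6 convert these statements about $q$ into the claimed statements about the risk. ∎
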